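# Exact noise-free worst-case error of continuous hybrid differentiators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ultimate error of the continuous hybrid differentiator of Wang and Lin is studied for signals with a bounded second derivative. Without noise, its worst-case value is determined exactly for all positive gains and all exponents $0<\alpha<1$, from the unique root of a scalar equation. A necessary and sufficient gain condition is given under which this value equals the static error for every bound on the second derivative. For $\alpha\ge 1/5$ the condition is $(1+\alpha)^2k_1^2\ge16\alpha k_3$ and $k_2^2\ge4k_4$. Under explicit sufficient gain conditions, the static error is also shown to be the exact noise-free worst case at every order, and an upper bound with bounded noise is obtained.

**Keywords:** continuous hybrid differentiator, worst-case error, ultimate bound, gain condition.

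## 1. Introduction

A differentiator with continuous correction terms has no switching element, but it keeps a residual error while the signal accelerates. Choosing its gains requires knowing how large that error can become.

For linear high-gain differentiators, worst-case errors are integrals of impulse responses [2]. This method needs superposition and does not extend to fractional powers.

Sliding mode differentiators [3] have zero error without noise when their gains are suitable. The exact stability region of the super-twisting algorithm is known [4], as are error bounds with noise [5, 6]. Seeber and Haimovich [7] recently constructed exact differentiators of every order with optimal accuracy under noise. These results do not describe the residual error of a continuous design.

Wang and Lin [1] combined fractional powers with linear terms. Their main theorem bounds the ultimate error, for suitable gains, by a Lyapunov argument. Homogeneity in the bi-limit gives convergence and robustness of such designs at arbitrary order [8, 9]. Sum-of-squares Lyapunov functions [10] and homogeneous $\mathcal L_2$-gains [11] have been used for tuning. To our knowledge, these methods yield upper estimates of the ultimate error, and its exact value has not been determined.

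In this paper, the estimate in [1, Theorem 1] is replaced by an equality. Theorem 1 gives the exact noise-free error and a worst signal for all positive gains. Theorem 2 characterizes the gains for which constant acceleration is always the worst case, in closed form when $\alpha\ge1/5$. Theorem 3 extends the static formula to every order under a sufficient condition, and adds a bound with noise.

Several tools are classical. Extremal phase curves are used for sliding modes in [3, 4]. The variable $u$ in Theorem 1 is the standard energy coordinate for Liénard equations. The barriers and the focus argument in Theorem 2 follow the theory of minimal speeds of travelling fronts [12]. Invariant boxes in transformed coordinates appear in [13], and the ratio condition in Assumption 1 is modelled on the real-root test of Hutchinson and Kurtz [14].

## 2. Preliminaries

Write $[s]^p=|s|^p\operatorname{sgn}s$ and $y_+=\max\{y,0\}$. Let $n\ge2$ and $\phi_0(s)=s$, and let $\phi_1,\dots,\phi_n$ be odd increasing homeomorphisms of $\mathbb R$. Consider

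$$\dot x_i=x_{i+1}-\phi_i(x_1-v)\quad(i<n),\qquad \dot x_n=-\phi_n(x_1-v). \tag{1}$$

The input is $v=v_0+\delta$, where $v_0^{(n-1)}$ is Lipschitz with constant $L$ and the noise $\delta$ is measurable with $|\delta|\le\varepsilon$. With $e_i=x_i-v_0^{(i-1)}$ and $e_{n+1}=w=-v_0^{(n)}$, the error system is

$$\dot e_i=e_{i+1}-\phi_i(e_1-\delta),\qquad i=1,\dots,n,\qquad |w|\le L. \tag{2}$$

Solutions are understood in the sense of Carathéodory. Uniqueness is not assumed.

**Definition 1:** The worst-case error $E_i(L,\varepsilon)$ is the supremum of $\limsup_{t\to\infty}|e_i(t)|$ over all admissible $w,\delta$ and all maximal solutions of (2). It is infinite if a solution escapes in finite time. We write $E_i(L)=E_i(L,0)$.

Thus any number above $E_i$ bounds $|e_i|$ after a finite time along every solution, and no number below $E_i$ does.

**Remark 1.** Put $b=\phi_n^{-1}(L)$. For $w\equiv L$ and $\delta\equiv0$, system (2) has the equilibrium $e_i=\phi_{i-1}(b)$. We call it the *static error*. It shows that

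$$E_i(L)\ge\phi_{i-1}(b). \tag{3}$$

**Lemma 1:** Let $a\ge0$, $c$ and $d$ be integrable on $[s_0,s_1]$. The equation $K'=c-a\sqrt{2K_+}$ has exactly one solution for each value $K(s_0)$. If $\tilde K'=c+d-a\sqrt{2\tilde K_+}$, then for either sign

$$\big(\pm(\tilde K-K)(s)\big)_+\le\big(\pm(\tilde K-K)(s_0)\big)_++\int_{s_0}^s(\pm d)_+ .$$

**Proof:** Existence follows from Carathéodory's theorem and sublinear growth. Wherever $\pm(\tilde K-K)>0$, its derivative is at most $\pm d$. This gives the estimate, and hence uniqueness. ∎

**Lemma 2:** Let $0<\zeta<1$ and

$$\kappa=\tanh\frac{\pi\zeta}{2\sqrt{1-\zeta^2}}. \tag{4}$$

There is an absolutely continuous $Z\ge0$ on $[-1,1]$ with

$$Z(1)=0,\qquad Z(Z'+2\zeta)=\kappa-x,\qquad Z(x)\le2\zeta(1-x)+1-\kappa .$$

**Proof:** The solution of $\ddot x+2\zeta\dot x+x=\kappa$ released from rest at $-1$ increases until it stops at $\kappa+(1+\kappa)\exp(-\pi\zeta/\sqrt{1-\zeta^2})=1$. Let $Z$ be its velocity as a function of position.

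The function $y=Z-2\zeta(1-x)$ satisfies $y'=(\kappa-x)/Z$. It is therefore monotone on each side of $\kappa$, absolutely continuous, and largest at $\kappa$. On $(\kappa,1)$ we have $0<y\le Z$, so $yy'\ge\kappa-x$. Integration gives $y(\kappa)\le1-\kappa$. ∎

**Lemma 3:** For $0<m\le2/3$ there is an absolutely continuous $G\ge0$ on $[-1,1]$ with $G(1)=0$ and

$$G(G'+2)\ge\frac{|x|^m-x}{1-m}\quad\text{almost everywhere}. \tag{5}$$

**Proof:** *The interval $[-1,0]$.* The solution of $\ddot x+2\dot x+5x=1$ released from rest at $-1$ is

$$x=\tfrac15-\tfrac65e^{-t}\big(\cos2t+\tfrac12\sin2t\big),\qquad \dot x=3e^{-t}\sin2t .$$

It first vanishes between $t=0.84$ and $t=0.85$, with a velocity $\gamma\in(1.27,1.29)$. Let $G_0(x)$ be the velocity on $[-1,0]$. Then $G_0(G_0'+2)=1+5|x|$. With $\rho=(1-5x)/G_0$ we find $G_0''=-(\rho^2-2\rho+5)/G_0<0$, so $G_0$ is concave.

Put $\lambda=\min\{1,(1+0.45m)/\gamma\}$ and $G=\lambda G_0$. Then

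$$G(G'+2)=\lambda^2(1+5|x|)+2\lambda(1-\lambda)G_0, \tag{6}$$

whose right side is concave. Since $|x|^m\le1-m+m|x|$, the right side of (5) is at most the affine function $1+\frac{1+m}{1-m}|x|$. It suffices to compare these two functions at the endpoints.

At $x=0$, the right side of (6) is at least $\lambda^2+2(1-\lambda)\ge1$, because $\lambda\gamma\ge1$. At $x=-1$ we need $3(1-m)\lambda^2\ge1$. This holds because $\lambda\ge(1+0.45m)/1.3$, and $3(1-m)(1+0.45m)^2$ decreases to $1.3^2$ as $m$ increases to $2/3$.

*The interval $[0,1]$.* Put $p=1-x$, $c=\lambda\gamma-1\in[0,0.45m]$ and $G=p+cp^2$. The two definitions agree at $x=0$, and

$$G(G'+2)=p(1-cp-2c^2p^2).$$

The binomial series, whose omitted terms are nonpositive, gives

$$\frac{x^m-x}{1-m}\le p\Big(1-\frac m2p-\frac{m(2-m)}6p^2\Big).$$

So we need $c+2c^2p\le m/2+m(2-m)p/6$, which is affine in $p$. It is clear at $p=0$. At $p=1$ it follows from $0.45+0.405m\le0.72<5/6-m/6$. ∎

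## 3. Problem statement

### A. Continuous hybrid differentiator [1]

Let $0<\alpha<1$ and $\beta=(1+\alpha)/2$. The differentiator of [1] is (1) with $n=2$ and

$$\phi_1(s)=k_1[s]^\beta+k_2s,\qquad \phi_2(s)=k_3[s]^\alpha+k_4s. \tag{7}$$

Without noise, its error system is

$$\dot e_1=e_2-\phi_1(e_1),\qquad \dot e_2=w-\phi_2(e_1). \tag{8}$$

All solutions are global, since the right side grows at most linearly. Theorem 1 of [1] states that, for suitable parameters and after a finite time,

$$\big\|([e_1]^\beta,e_1,e_2)\big\|_2\le\left(\frac{L\sqrt{k_1^2+k_2^2+4}}{\lambda_{\min}(\Omega_1)}\right)^{\beta/\alpha}, \tag{9}$$

where

$$\Omega_1=\frac{k_1}2\begin{bmatrix}2k_3+k_1^2(1+\alpha)&0&-k_1(1+\alpha)\\0&2k_4+k_2^2(5+\alpha)&-k_2(3+\alpha)\\-k_1(1+\alpha)&-k_2(3+\alpha)&1+\alpha\end{bmatrix}.$$

Positivity of $\Omega_1$ requires $(1+\alpha)k_4>2k_2^2$, as its lower right minor shows. The estimate also grows faster than linearly in $L$.

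### B. Linear differentiator

For $k_1=k_3=0$, put $\zeta=k_2/(2\sqrt{k_4})$. Integrating the absolute value of the impulse response gives $E_1=L/k_4$ if $\zeta\ge1$, and $E_1=L/(\kappa k_4)$ if $\zeta<1$. So the static error is the worst case precisely when the damping is at least critical.

The problem is to find the counterparts of these formulas and of this threshold for (7).

## 4. Worst-case error of the hybrid differentiator

### A. Convergence for arbitrary positive gains

Let $L>0$, and let $b>0$ solve $k_3b^\alpha+k_4b=L$. For $r>0$, define $K_r$ on $[-r,\infty)$ by

$$K_r'(s)=L-\phi_2(s)-\phi_1'(s)\sqrt{2(K_r(s))_+},\qquad K_r(-r)=0. \tag{10}$$

Lemma 1 applies because $\phi_1'$ is locally integrable. While positive, $K_r$ represents $\dot e_1^2/2$ for the motion released from rest at $-r$ with $w=L$.

**Theorem 1:** Consider (7) without noise, with any $0<\alpha<1$, $k_1,\dots,k_4>0$ and $L>0$.

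(i) The equation $K_r(r)=0$ has exactly one positive root $r_*$, and $r_*\ge b$.

(ii) The worst-case errors are

$$E_1(L)=r_*,\qquad E_2(L)=\phi_1(b)+\sqrt{2K_{r_*}(b)}. \tag{11}$$

One solution attains both values. It is an equilibrium if $r_*=b$. Otherwise it is periodic, and $w$ is a square wave.

(iii) Choose $\zeta\in(0,1)$ with $4\zeta^2\le\min\{\beta k_1^2/k_3,\ k_2^2/k_4\}$, and take $\kappa$ from (4). If $\kappa\phi_2(r)\ge L$, then

$$E_1(L)\le r,\qquad E_2(L)\le\phi_1(r)+(1-\kappa)\sqrt{k_3r^{2\beta}/\beta+k_4r^2}. \tag{12}$$

**Proof:** *Step 1: the shape of $K_r$.* This step also holds when $k_2=k_4=0$. Where $K_r>0$, the function $Y_r=\phi_1+\sqrt{2K_r}$ satisfies

$$Y_r'=\frac{L-\phi_2}{\sqrt{2K_r}}. \tag{13}$$

On $[-r,b)$ we have $K_r'>0$ at almost every point where $K_r\le0$. Hence $K_r\ge0$ on $[-r,b]$. A zero at a point $s\ne0$ of $(-r,b)$ is impossible, since it would be a minimum with positive derivative.

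Suppose $K_r(0)=0$. Then (13) gives $\sqrt{2K_r}\le|\phi_1|$ to the left of $0$. Since $\phi_1'\phi_1\to0$ as $s\to0$, equation (10) gives $K_r'\to L>0$ from the left. This contradicts $K_r\ge0$.

Thus $K_r>0$ on $(-r,b)$. Beyond $b$, $K_r$ decreases strictly to $-\infty$. So there is $P(r)\ge b$ with

$$K_r>0\ \text{ on }(-r,P(r)),\qquad K_r<0\ \text{ on }(P(r),\infty).$$

By (13), the maximum of $Y_r$ on $[-r,P(r)]$ is $Y_r(b)$. Lemma 1 also gives, for $r<\bar r$ and $s\ge-r$,

$$0\le K_{\bar r}(s)-K_r(s)\le K_{\bar r}(-r)\le(\bar r-r)(L+\phi_2(\bar r)). \tag{14}$$

In particular, $F(r)=K_r(r)$ is continuous, and it is positive for $r<b$.

*Step 2: barriers.* Call an absolutely continuous $g\ge0$ on $[-r,r]$ a *barrier* if

$$g(r)=0,\qquad g(g'+\phi_1')\ge L-\phi_2\quad\text{almost everywhere}. \tag{15}$$

By Lemma 1, a barrier gives $K_r\le g^2/2$, and hence $F(r)\le0$.

Let $r$ be as in (iii), and put

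$$u(s)=\operatorname{sgn}(s)\sqrt{k_3|s|^{2\beta}/\beta+k_4s^2},\qquad U=u(r).$$

Then $uu'=\phi_2$. For $s>0$, concavity of $\phi_2$ gives $\phi_2^2=\int_0^s2\phi_2\phi_2'\ge\phi_2'u^2$. Therefore $u'=\phi_2/u$ is nonincreasing in $|s|$. Also, for $s>0$,

$$\phi_1'u\ge k_1\sqrt{\beta k_3}\,s^\alpha+k_2\sqrt{k_4}\,s\ge2\zeta\phi_2 ,$$

so $\phi_1'\ge2\zeta u'$ for all $s\neq0$. With $Z$ from Lemma 2, the function $g=UZ(u/U)$ satisfies

$$g(g'+\phi_1')\ge u'(\kappa U-u)\ge\kappa\phi_2(r)-\phi_2\ge L-\phi_2 .$$

It is a barrier, so $F$ has a zero in $[b,r]$.

*Step 3: uniqueness of the zero.* For any $r>0$ and $y\in[-1,1]$, put

$$W_r(y)=\int_{|y|}^1\phi_2(r\eta)\,d\eta,\qquad D_r(y)=\sqrt r\,\phi_1'(ry),\qquad Q_r(y)=\frac{K_r(ry)}r-W_r(y).$$

Then

$$Q_r'=L-D_r\sqrt{2(Q_r+W_r)_+},\qquad Q_r(-1)=0,\qquad Q_r(1)=F(r)/r .$$

The function $W_r$ is nondecreasing in $r$, and $D_r$ is strictly increasing in $r$ because $\beta>1/2$. For $r<\bar r$ we therefore have $Q_{\bar r}'\le Q_r'$ wherever $Q_{\bar r}>Q_r$. Hence $\Delta=Q_r-Q_{\bar r}\ge0$, and $F(r)/r$ is nonincreasing.

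If $F$ had two zeros, it would vanish between them, so we could choose zeros with $b<r<\bar r$. Then $H=Q_r+W_r$ is positive on $[1/2,1)$. It has a simple zero at $1$, since $H'(1)=L-\phi_2(r)<0$. Using $\sqrt{(H-\Delta)_+}\ge\sqrt H-\Delta/\sqrt H$, we obtain

$$\Delta'\ge(D_{\bar r}-D_r)\sqrt{2H}-D_{\bar r}\sqrt{2/H}\;\Delta .$$

The first term is positive, and the coefficient of $\Delta$ is integrable on $[1/2,1]$. An integrating factor gives $\Delta(1)>0$, a contradiction. This proves (i), and shows that $P(r)<r$ for $r>r_*$.

*Step 4: the upper bounds in (11).* Take any solution of (8) and put $z=\dot e_1$, which is continuous. Call a maximal time interval on which $z\ne0$ a *swing*. On an upward swing, $\tilde K=z^2/2$ is a function of $e_1$ and satisfies

$$\tilde K'\le L-\phi_2-\phi_1'\sqrt{2\tilde K}\le L-\phi_2 .$$

Hence $e_1$ and $z$ are bounded on each swing. We use two facts.

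(A) If an upward swing starts from rest at a point $a\ge-r$, then $z^2/2\le K_r(e_1)$ and $e_1<P(r)$ throughout it. Indeed, $\tilde K$ can become positive only if $a<b$. Then $K_r(a)\ge0$, and Lemma 1 applies. Downward swings are symmetric.

(B) If $e_1$ converges, its limit lies in $[-b,b]$. Otherwise $e_2$ and $z$ would tend to $+\infty$ or to $-\infty$.

Suppose first that some swing lasts forever. Then $e_1$ converges, and $z=e_2-\phi_1(e_1)$ is uniformly continuous. Barbalat's lemma gives $z\to0$. By (B), the limits of $|e_1|$ and $|e_2|$ are at most $b$ and $\phi_1(b)$, which suffices.

Otherwise $z$ has arbitrarily late zeros. Let $t_0$ be a zero. By (A), for any $r>0$,

$$\max\{|e_1|,P(r)\}\ \text{ is nonincreasing after }t_0\text{ for as long as }|e_1|\le r. \tag{16}$$

Taking $r>\max\{r_*,|e_1(t_0)|\}$ shows that $R=\limsup|e_1|$ is finite.

If $R>r_*$, then $K_R(R)<0$. By (14), some $r>R$ has $K_r(R)<0$, that is, $P(r)<R$. Applying (16) from a sufficiently late zero shows that $|e_1|\to R>b$. This contradicts (B), so $R\le r_*$.

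Now fix $r>r_*$. At all sufficiently late times, either $z\le0$ and $e_2\le\phi_1(r)$, or $z>0$ and $e_2\le Y_r(e_1)\le Y_r(b)$ by (A). Let $r\downarrow r_*$, and note that $\phi_1(r_*)=Y_{r_*}(r_*)\le Y_{r_*}(b)$. By symmetry, $\limsup|e_2|\le Y_{r_*}(b)$.

*Step 5: attainment.* If $r_*=b$, use Remark 1. If $r_*>b$, both zeros $\pm r_*$ of $K_{r_*}$ are simple. Therefore

$$T=\int_{-r_*}^{r_*}\frac{ds}{\sqrt{2K_{r_*}(s)}}<\infty. \tag{17}$$

Let $e_1$ travel from $-r_*$ to $r_*$ in time $T$ with $\dot e_1=\sqrt{2K_{r_*}(e_1)}$, and put $e_2=Y_{r_*}(e_1)$. By (13), this solves (8) with $w=L$, and $e(T)=-e(0)$. Extend it by $e(t+T)=-e(t)$ and $w(t+T)=-w(t)$. This periodic solution attains both values in (11), which proves (ii).

*Step 6: proof of (iii).* Step 2 gives $b\le r_*\le r$. By (11) and (14), $E_2\le\phi_1(b)+g(b)$. Lemma 2 and $\phi_1'\ge2\zeta u'$ then give

$$E_2\le\phi_1(b)+2\zeta(U-u(b))+(1-\kappa)U\le\phi_1(r)+(1-\kappa)U .\qquad∎$$

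**Remark 2.** By (3) and (12), both errors grow linearly in $L$ as $L\to\infty$, for all positive gains. The bound (9) grows like $L^{(1+\alpha)/(2\alpha)}$.

### B. Gains for which the static error is the worst case

**Theorem 2:** For each $0<\alpha<1$ there is a number $\tau(\alpha)$ with the following property. For positive gains in (7), the noise-free errors satisfy

$$E_1(L)=b,\qquad E_2(L)=k_1b^\beta+k_2b\qquad\text{for every }L>0 \tag{18}$$

if and only if

$$k_1^2\ge\tau(\alpha)k_3\quad\text{and}\quad k_2^2\ge4k_4. \tag{19}$$

Moreover,

$$\tau(\alpha)=\frac{16\alpha}{(1+\alpha)^2}\quad\text{for }\alpha\ge\tfrac15,\qquad \frac{16\alpha}{(1+\alpha)^2}\le\tau(\alpha)\le\frac8{3(1+\alpha)}\quad\text{for }\alpha<\tfrac15. \tag{20}$$

**Proof:** By Theorem 1, (18) holds exactly when $K_b(b)=0$ for every $b>0$, with $L=\phi_2(b)$.

*Step 1: a local obstruction.* If $K_b(b)=0$, the graph of $Y_b$ is an orbit of (8) with $w=L$. It tends to the equilibrium $(b,\phi_1(b))$ while $e_1<b$. The vector field is smooth near this point, and its characteristic polynomial is $\lambda^2+\phi_1'(b)\lambda+\phi_2'(b)$. An orbit tending to a focus winds around it, so the roots must be real:

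$$\phi_1'(b)^2\ge4\phi_2'(b). \tag{21}$$

This argument also holds when $k_2=k_4=0$.

*Step 2: the threshold.* For $k>0$, let $J_k$ solve

$$J_k'(y)=1-[y]^\alpha-k\beta|y|^{\beta-1}\sqrt{2(J_k)_+},\qquad J_k(-1)=0. \tag{22}$$

This is (10) with gains $(k,0,1,0)$ and $L=r=b=1$. Thus $J_k>0$ on $(-1,1)$. By Lemma 1, $J_k(1)\ge0$ is continuous and nonincreasing in $k$. Define

$$\tau(\alpha)=\inf\{k^2:J_k(1)=0\}.$$

By (21), $\tau(\alpha)\ge4\alpha/\beta^2=16\alpha/(1+\alpha)^2$.

For the upper bounds, put $x=[y]^\beta$ and $m=(1-\alpha)/(1+\alpha)$. For $g=kG(x)/2$, the barrier inequality (15) becomes

$$\tfrac14\beta k^2\,G(G'+2)\ge|x|^m-x .$$

If $\alpha\ge1/5$, then $m\le2/3$, and Lemma 3 gives a barrier with $k^2=4(1-m)/\beta=4\alpha/\beta^2$. If $\alpha<1/5$, then $|x|^m\le|x|^{2/3}$, and Lemma 3 with exponent $2/3$ gives a barrier with $k^2=4/(3\beta)$. This proves (20). By continuity and monotonicity, $J_k(1)=0$ exactly when $k^2\ge\tau(\alpha)$.

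*Step 3: necessity.* Assume (18). Letting $b\to\infty$ in (21) gives $k_2^2\ge4k_4$.

Put $k=k_1/\sqrt{k_3}$. The function $\hat K(y)=K_b(by)/(k_3b^{1+\alpha})$ solves (22) with the additional term

$$\frac{k_4}{k_3}b^{1-\alpha}(1-y)-\frac{k_2}{\sqrt{k_3}}b^{1-\beta}\sqrt{2\hat K}.$$

On $[-1,1]$, $\hat K$ is nonnegative and uniformly bounded for $b\le1$. So this term tends uniformly to zero as $b\to0$. Since $\hat K(1)=0$, Lemma 1 gives $J_k(1)=0$.

*Step 4: sufficiency.* Assume (19), and again put $k=k_1/\sqrt{k_3}$. On $[-b,b]$ define

$$g_1(s)=\sqrt{2k_3b^{1+\alpha}J_k(s/b)},\qquad g_2(s)=\tfrac12k_2(b-s).$$

Both vanish at $b$. The function $g_1$ is absolutely continuous up to the endpoints, because $g_1+k_1[s]^\beta$ is monotone by (13). We have

$$g_1\big(g_1'+k_1\beta|s|^{\beta-1}\big)=k_3(b^\alpha-[s]^\alpha),\qquad g_2(g_2'+k_2)\ge k_4(b-s).$$

All four factors on the left are nonnegative. The cross terms for $g=g_1+g_2$ are therefore nonnegative, and $g$ satisfies (15) with $r=b$. Hence $K_b(b)=0$. ∎

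**Remark 3.** No gains satisfying (19) make $\Omega_1$ positive definite, so (9) does not apply to them.

**Remark 4.** The first formula in (20) cannot hold for all $\alpha$. Equation (22) gives $J_k\le2$ on $[-1,1]$, and then $J_k(1)\ge2-4k$. Thus $\tau(\alpha)\ge1/4$ for every $\alpha$.

### C. Robustness analysis and arbitrary order

We return to the general differentiator (1).

**Assumption 1.** There are constants $\nu,q\ge1$ such that $\phi_1(s)/s^q$ is nonincreasing for $s>0$ and, for $1\le i\le n-1$, $r>0$ and $|s|\le r$,

$$1-\frac{\phi_{i\pm1}(s)}{\phi_{i\pm1}(r)}\le\nu\Big(1-\frac{\phi_i(s)}{\phi_i(r)}\Big), \tag{23}$$

$$\phi_i(r)^2\ge4\nu^2\phi_{i-1}(r)\phi_{i+1}(r). \tag{24}$$

Corollary 1 below gives explicit gains for which this holds.

**Theorem 3:** Let Assumption 1 hold, and put $C=(2q+1)(2\nu)^{n-1}$. If $L,\varepsilon\ge0$ and $B>0$ satisfy

$$\frac L{\phi_n(B)}+\frac{C\varepsilon}B\le1, \tag{25}$$

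then $E_i(L,\varepsilon)\le\phi_{i-1}(B)$ for $i=1,\dots,n$. Without noise,

$$E_i(L)=\phi_{i-1}\big(\phi_n^{-1}(L)\big). \tag{26}$$

**Proof:** We construct an invariant box for each $r>B$, and then show that every solution enters each of these boxes.

*Step 1: increments.* Fix $r>B$ and write $f_i=\phi_i(r)$. Put

$$\sigma_j=2\nu f_j/f_{j-1}\ \ (2\le j\le n),\qquad \sigma_1=\sigma_2,\qquad\sigma_{n+1}=0,\qquad \mu_j=\sigma_j-\sigma_{j+1}.$$

By (24), $\mu_j\ge0$ and

$$\sigma_jf_{i-1}\le f_i/(2\nu)\qquad(1\le i<j\le n). \tag{27}$$

For $|s|\le r$, let $a_i=f_i-\phi_i(s)\ge0$. Then (23) and (27) give

$$a_j\le\tfrac12\sigma_ja_{j-1},\qquad \sigma_ja_{i-1}\le\tfrac12a_i\qquad(1\le i<j\le n). \tag{28}$$

*Step 2: coordinates.* Let $h_{j,l}$ be the sum of all monomials of degree $l$ in $\mu_j,\dots,\mu_n$. Here $h_{j,0}=1$, and $h_{n+1,l}=0$ for $l\ge1$. Then

$$h_{j,1}=\sigma_j,\qquad h_{j,l+1}\le\sigma_jh_{j,l},\qquad h_{j,l}=h_{j+1,l}+\mu_jh_{j,l-1}. \tag{29}$$

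Define

$$\xi_j=\sum_{l=0}^{j-1}(-1)^lh_{j,l}\,e_{j-l},\qquad R_j(s)=\sum_{l=0}^{j}(-1)^lh_{j,l}\,\phi_{j-l}(s).$$

Thus $\xi_1=e_1$ and $\xi_{n+1}=w$. For $j\le n$, $\xi_j$ is the divided difference of $\sum_{i=1}^ne_iX^{n-i}$ at $-\mu_j,\dots,-\mu_n$. Newton's interpolation formula gives

$$\sum_{i=1}^ne_iX^{n-i}=\sum_{j=1}^n\xi_j\prod_{l=j+1}^n(X+\mu_l). \tag{30}$$

So each $e_i$ is a linear combination of the $\xi_j$ with nonnegative coefficients. With $s=e_1-\delta$, equations (2) and (29) give

$$\dot\xi_j=\xi_{j+1}-\mu_j\xi_j-R_j(s)-(-1)^jh_{j,j}\,\delta. \tag{31}$$

Let $2\le j\le n$ and $|s|\le r$, and put $t_l=h_{j,l}a_{j-l}$. By (28) and (29), $t_0\le t_1/2$ and $t_{l+1}\le t_l/2$ for $1\le l<j$. Therefore

$$R_j(r)-R_j(s)=\sum_{l=0}^j(-1)^lt_l\le t_0-t_1+t_2\le0. \tag{32}$$

Let $\xi_j^*$ be the coordinates of the equilibrium $e_i=f_{i-1}$, $w=f_n$, $\delta=0$. Then

$$\xi_{j+1}^*-\mu_j\xi_j^*-R_j(r)=0. \tag{33}$$

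By (27) and (29), each term of the alternating sum for $\xi_j^*$ is at most half the preceding one in modulus. Hence $\xi_j^*\ge f_{j-1}/2$. The same inequalities give

$$h_{j,l}f_{j-1-l}\le f_{j-1}\quad(l<j),\qquad h_{j,j}\,r\le f_j\quad(2\le j\le n). \tag{34}$$

*Step 3: the box.* Put $\eta=(1-L/f_n)/C$. By (25) and $r>B$, we have $\varepsilon/r<\eta\le1/6$. Define $\rho_1=r-\varepsilon$ and, for $2\le j\le n+1$,

$$\theta_j=\big((2q+1)(2\nu)^{j-2}-1\big)\eta,\qquad \rho_j=\xi_j^*-\theta_jf_{j-1}.$$

Then $\rho_{n+1}=L+\eta f_n>L$. For $2\le j\le n$ we have $\theta_j+\eta\le1/2$. Hence $\rho_j\ge\eta f_{j-1}$ for all $j\le n$.

Define the norm

$$V_r(e)=\max_{j\le n}|\xi_j|/\rho_j .$$

On the box $V_r\le1$ we have $|s|\le r$. Since $\rho_j\le\xi_j^*$, identity (30) also gives $|e_i|\le f_{i-1}$ there.

On the face $\xi_j=\rho_j$ with $j\ge2$, relations (31)–(34) give

$$\dot\xi_j\le f_j\big(-\theta_{j+1}+2\nu\theta_j+\varepsilon/r\big)=f_j\big(\varepsilon/r-(2\nu-1)\eta\big)<0 .$$

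On the face $\xi_1=\rho_1$ we have $e_2=\xi_2+\sigma_2e_1\le f_1(1-2q\eta)$, whereas

$$\phi_1(s)\ge\phi_1(r-2\varepsilon)\ge f_1(1-2\varepsilon/r)^q\ge f_1(1-2q\varepsilon/r).$$

So $\dot\xi_1<0$ there. By symmetry, the field points strictly inward on every face, for all admissible $w$ and $\delta$.

*Step 4: passage to smaller boxes.* By (34), $V_r(e)\le\eta^{-1}\sum_{i\le n}|e_i|/f_{i-1}$, which tends to zero as $r\to\infty$. Given a solution and $r_1>B$, choose $r_0>r_1$ with $V_{r_0}(e(0))\le1$.

All quantities above are continuous in $r$. By compactness, there is $\gamma\in(0,1)$ with the following property. If $r\in[r_1,r_0]$ and $|V_r(e)-1|\le\gamma$, then every term $|\xi_j|/\rho_j$ attaining the maximum has time derivative at most $-\gamma$. Consequently, once $V_r\le1$, the solution stays in that box, and $V_r\le1-\gamma$ holds from one time unit later onward. In particular, the solution is global.

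By uniform continuity, there is $\Delta>0$ such that $V_r\le1-\gamma$ implies $V_{r'}\le1$ whenever $r,r'\in[r_1,r_0]$ and $|r-r'|\le\Delta$. After finitely many steps, $V_{r_1}\le1$ holds permanently. Letting $r_1\downarrow B$ proves the bound. Together with (3), it gives (26). ∎

**Corollary 1:** Let $0<\alpha<1$, $d=(1-\alpha)/n$, $\ell_0=1$ and $\ell_1,\dots,\ell_n>0$. Assumption 1 holds with $q=1$ in each of the following cases.

(a) The differentiator (7), with $k_1^2\ge16k_3$ and $k_2^2\ge16k_4$. Here $\nu=2$ and $C=12$.

(b) The homogeneous differentiator $\phi_i=\ell_i[s]^{1-id}$, with $\ell_i^2\ge16\ell_{i-1}\ell_{i+1}$ for $1\le i<n$. Here $\nu=2$.

(c) The hybrid differentiator $\phi_i=\ell_i([s]^{1-id}+c^is)$, $1\le i\le n$, with $c>0$ and $\ell_i^2\ge72\ell_{i-1}\ell_{i+1}$ for $1\le i<n$. Here $\nu=3$. One possible choice is $\ell_i=9^{i(n-i)}$.

**Proof:** In each case $\phi_1(s)/s$ is nonincreasing for $s>0$.

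For $\nu\ge2$, inequality (23) holds whenever $\phi_i^\nu/\phi_{i\pm1}$ is nondecreasing on $(0,\infty)$. Indeed, for $s\le0$ its left side is at most $2$ and its right side is at least $\nu$. For $s>0$, put $y=\phi_i(s)/\phi_i(r)$. The left side is then at most $1-y^\nu\le\nu(1-y)$.

In case (a), $\phi_1^2/s$ and $s/\phi_2$ are nondecreasing, and $\phi_1^2\ge16s\phi_2$. In case (b), $\phi_i^2/\phi_{i\pm1}$ is a positive multiple of $\phi_{i\mp1}$, and (24) is the stated gain condition.

In case (c), put $x=s^{-d}/c$ for $s>0$. Then $\phi_i=\ell_ic^is(1+x^i)$ for $i\ge1$, and $\phi_0\le s(1+x^0)$. Inequality (24) follows from

$$(1+x^{i-1})(1+x^{i+1})\le2(1+x^i)^2,$$

which is clear for $x\le1$ and invariant under $x\mapsto1/x$.

Next, $s\phi_i'/\phi_i=1-dm_i$ for $0\le i\le n$, where $m_i=i(1-p_i)$ and $p_i=1/(1+x^i)$. Since $d<1/n$, it suffices to show $3m_i-m_{i\pm1}\le2n$. For $x\le1$ this follows from $m_i\le i/2$. For $x\ge1$ we have $m_{i+1}\ge m_{i-1}$, and

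$$3m_i-m_{i-1}=2i+1-3ip_i+(i-1)p_{i-1}\le2i+2\le2n .$$

Here we used $p_{i-1}\le3p_i$ when $x\le3$, and $(i-1)p_{i-1}\le1$ when $x\ge3$. ∎

**Remark 5.** The factor $4$ in (24) cannot be lowered in Theorem 3. Linear correction terms satisfy (23) with $\nu=1$, and Section 3.B shows that (26) fails for them when $n=2$ and $k_2^2<4k_4$.

**Remark 6.** The noise estimate stated in [1, Theorem 2] vanishes at $\varepsilon=0$. This cannot be correct for $L>0$, since $e\equiv0$ forces $w=0$. The bound in Theorem 3 reduces to the exact error at $\varepsilon=0$.

## 5. Frequency analysis of the worst case

The linearization of (8) at the static error has natural frequency $\sqrt{\phi_2'(b)}$ and damping coefficient

$$\zeta_{\rm lin}(b)=\frac{\beta k_1b^{\beta-1}+k_2}{2\sqrt{\alpha k_3b^{\alpha-1}+k_4}}.$$

This is at least $1$ for all $b>0$ exactly when $\beta^2k_1^2\ge4\alpha k_3$ and $k_2^2\ge4k_4$. Necessity follows by letting $b\to0$ and $b\to\infty$, and sufficiency by squaring the numerator. For $\alpha\ge1/5$, Theorem 2 therefore says that this local damping test decides the global property (18).

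If $\zeta_{\rm lin}(b)<1$ for a given $L$, then (21) shows that $r_*>b$. The worst case is then attained by a square-wave acceleration of angular frequency $\pi/T$, with $T$ given by (17).

## 6. Numerical examples

The values below are evaluations of the formulas, not simulations. As in [1], take $\alpha=0.2$ and $k_3=k_4=8$. The test signal $2\sin t$ used there corresponds to $L=2$. There is no noise.

1) The final gains in [1] are $k_1=k_2=1$. Since $\lambda_{\min}(\Omega_1)$ is at most the diagonal entry $0.6$, the right side of (9) exceeds $544$. In Theorem 1(iii) we may take $\zeta^2=0.6/32$, which gives $\kappa\approx0.2138$, and $r=0.36$. Hence

$$E_1\le0.36,\qquad E_2\le2.66 .$$

2) Condition (19) reads $k_1^2\ge160/9$ and $k_2^2\ge32$. For $k_1=4.3$ and $k_2=5.7$, Theorem 2 gives the worst-case errors themselves:

$$E_1\approx9.58\times10^{-4},\qquad E_2\approx0.0719 .$$

## 7. Conclusion

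The noise-free worst-case error of the continuous hybrid differentiator has been determined for all positive gains, together with a signal that attains it. The gains for which it always equals the static error have been characterized, in closed form for $\alpha\ge1/5$. At higher orders the static formula holds under a sufficient gain condition. With noise, an upper bound has been proved under that condition, and the exact value is not determined here.
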